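# A SHORT PROOF OF THE ORACLE PROPERTY OF REGULARIZED QUANTILE REGRESSION FOR SINGLE INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the oracle property that Zhong, Zhu, Li, and Cui (2016) stated for SCAD and MCP penalized linear quantile regression in ultrahigh dimensional single index models. Earlier arguments bound a discontinuous subgradient at the random oracle estimator. We observe that, by convexity, it is enough to bound the loss itself at finitely many nonrandom points, and one exponential moment calculation does this. The proof needs no subdifferential calculus, no general position assumption, and no empirical process theory. The printed theorem leaves three hypotheses implicit, among them a lower bound on the tuning parameter. We state them and show that the theorem is false without each. Our lower bound is weaker than the one the original argument requires.

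*Key words and phrases:* Convexity, exact penalty, oracle property, penalized quantile regression, single index models, ultrahigh dimensionality.

## 1. Introduction

In a single index model, a response $Y$ depends on covariates $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ through one linear combination. In terms of the conditional distribution function,

$$F(y\mid \mathbf x)=F(y\mid \mathbf x^{\mathrm T}\boldsymbol\beta_0),\qquad y\in\mathbb R. \tag{1.1}$$

The dimension $p$ may grow exponentially in a power of the sample size $n$, while only $q$ entries of $\boldsymbol\beta_0$ are nonzero. Zhong, Zhu, Li, and Cui (2016), ZZLC for short, proposed to find these entries by linear quantile regression with the SCAD penalty (Fan and Li (2001)) or the MCP (Zhang (2010)). Their main result, Theorem 1, concerns the oracle estimator, which is fitted on the active covariates alone. It says that this estimator is a local minimizer of the penalized objective with probability tending to one.

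Their proof follows Wang, Wu, and Li (2012). A criterion of Tao and An (1997) for differences of convex functions reduces the problem to bounding a subgradient of the loss at the oracle estimator. This subgradient is a sum of indicators evaluated at a random point. One therefore counts the interpolated observations, truncates the covariates, and bounds an empirical process uniformly over a ball for each inactive coordinate.

Fan, Xue, and Zou (2014), Sherwood and Wang (2016), and Jacobson, Ham, and Sherwood (2026) also worked with this subgradient, in their studies of algorithms, partially linear models, and sets of quantile levels. Tan, Wang, and Zhou (2022) removed the discontinuity by smoothing the loss, which changes the estimator.

We work with values of the loss instead. The rate at which a convex loss can decrease on leaving the oracle model is controlled by two numbers. One is the increase in loss when a single coordinate of the *population* parameter moves by $\pm t$. The other is the amount by which the oracle estimator improves on the population parameter. For $t^2=(q+\log p)/n$ both are $O_p(t^2)$, so the rate is $O_p(t)$. A penalty with slope $\lambda\gg t$ at the origin outweighs it.

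The ingredients are classical. Our convexity inequality is a version of the bound on Lagrange multipliers and exact penalty parameters at a Slater point (Zangwill (1967); Nedić and Ozdaglar (2009)). Passing from a grid to a ball by convexity goes back at least to Pollard (1991); see also Hjort and Pollard (1993). Exponential moments of loss differences are a standard tool in minimum contrast estimation (Golubev and Spokoiny (2009)). The closest use of convexity for variable selection that we know is that of Atanane, Mkhadri, and Oualkacha (2026). In fixed dimension, they bounded the slopes of a convex loss by its oscillation on a larger ball. Our contribution is to show that at most $2p$ nonrandom points replace the uniform analysis of the inactive coordinates, even when $p$ is ultrahigh.

Section 2 states the theorem and the three lemmas behind it. Section 3 shows that the hypotheses we make explicit cannot be dropped, and Section 4 compares the two proofs. The Appendix contains the whole proof, which uses no result from the papers just cited.

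## 2. Penalized Linear Quantile Regression

### 2.1. The methodology

Let $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,Y)$ from (1.1). The distribution, $p$, and $q\ge1$ may depend on $n$. Label the covariates so that $X_1,\ldots,X_q$ are the active ones. Put $X_0=1$, $\mathbf z=(X_0,\ldots,X_p)^{\mathrm T}$ and $\mathbf z_{\mathcal A}=(X_0,\ldots,X_q)^{\mathrm T}$. The oracle model is the subspace

$$V=\{\mathbf b=(b_0,\ldots,b_p)^{\mathrm T}: b_j=0\text{ for all }j>q\}.$$

Fix $\tau\in(0,1)$, let $\rho_\tau(r)=r\{\tau-I(r<0)\}$, and define

$$\mathcal L(\mathbf b)=E\{\rho_\tau(Y-\mathbf z^{\mathrm T}\mathbf b)-\rho_\tau(Y)\},\qquad \mathcal L_n(\mathbf b)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-\mathbf z_i^{\mathrm T}\mathbf b).$$

Subtracting $\rho_\tau(Y)$ only avoids a moment condition on $Y$. Let $\mathbf b^*=(u_\tau,\boldsymbol\beta_\tau^{\mathrm T})^{\mathrm T}$ minimize $\mathcal L$ over $\mathbb R^{p+1}$, and let $\mathbf b^o=(u^o_\tau,\boldsymbol\beta_\tau^{o\mathrm T})^{\mathrm T}$ minimize it over $V$. As in ZZLC, these population minimizers are taken to be uniquely defined. An oracle estimator $\widehat{\mathbf b}^o$ is any minimizer of $\mathcal L_n$ over $V$.

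The penalized objective is

$$Q(\mathbf b)=\mathcal L_n(\mathbf b)+\sum_{j=1}^p p_\lambda(|b_j|).$$

Here $p_\lambda(0)=0$. The SCAD penalty has $p_\lambda'(s)=\min\{\lambda,(a\lambda-s)_+/(a-1)\}$ with $a>2$, and the MCP has $p'_\lambda(s)=(\lambda-s/a)_+$ with $a>1$. The proof uses two properties that they share:

$$p_\lambda(s)\ge \lambda s/2\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{2.1}$$

### 2.2. The oracle property

All constants in the following conditions are independent of $n$.

**(C0)** $E(\mathbf x\mid\mathbf x^{\mathrm T}\boldsymbol\beta_0)$ is an affine function of $\mathbf x^{\mathrm T}\boldsymbol\beta_0$.

**(C1)** $\max_{j}E\exp(t_0|X_j|)\le C$ for some $t_0>0$ and $C<\infty$.

**(C2)** The eigenvalues of $E(\mathbf z_{\mathcal A}\mathbf z_{\mathcal A}^{\mathrm T})$ lie in an interval $[C_1,C_2]\subset(0,\infty)$.

**(C3)** For some $\eta>0$, the conditional density of $Y-\mathbf x^{\mathrm T}\boldsymbol\beta_\tau$ given $\mathbf x$ takes values in an interval $[f_1,f_2]\subset(0,\infty)$ on $[u_\tau^o-\eta,u_\tau^o+\eta]$.

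**(C4)** $q=O(n^{c_1})$ for some $0\le c_1<1/2$.

**(C5)** $\min_{1\le j\le q}|b_j^o|\ge Cn^{-(1-c_2)/2}$ for some $C>0$ and $2c_1<c_2\le1$.

The first lemma identifies the target of the oracle estimator. It is known: its proof is the argument of Li and Duan (1989), and Zhu, Huang, and Li (2012) treated the quantile case.

**Lemma 1.** *Under* (1.1), (C0) *and* (C1), $\mathbf b^o$ *minimizes* $\mathcal L$ *over* $\mathbb R^{p+1}$. *That is,* $\mathbf b^o=\mathbf b^*$.

The second lemma involves only the active covariates.

**Lemma 2.** *Under* (1.1) *and* (C0)–(C4), *uniformly over the choice of oracle estimator,*

$$\|\widehat{\mathbf b}^o-\mathbf b^o\|^2=O_p(q/n)\quad\text{and}\quad \mathcal L_n(\mathbf b^o)-\mathcal L_n(\widehat{\mathbf b}^o)=O_p(q/n).$$

The third lemma is deterministic, and it replaces the analysis of the subgradient. Write $\mathbf e_j$ for the $j$th coordinate vector.

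**Lemma 3.** *Let* $\phi:\mathbb R^{p+1}\to\mathbb R$ *be convex, with* $\phi\ge0$ *on* $V$. *If* $t>0$ *and* $\phi(\pm t\mathbf e_j)\le\gamma t$ *for all* $j>q$, *then*

$$\phi(\boldsymbol\delta)\ge-\gamma\sum_{j>q}|\delta_j|\qquad\text{for all }\boldsymbol\delta\in\mathbb R^{p+1}.$$

**Theorem 1 (The Oracle Property).** *Assume* (1.1) *and* (C0)–(C5), *and use the SCAD penalty or the MCP with* $\lambda=o\{n^{-(1-c_2)/2}\}$ *and*

$$q+\log p=o(n\lambda^2). \tag{2.2}$$

*Then, with probability tending to one, every oracle estimator satisfies*

$$Q(\mathbf b)\ge Q(\widehat{\mathbf b}^o)+\frac\lambda4\sum_{j>q}|b_j|\qquad\text{whenever }\|\mathbf b-\widehat{\mathbf b}^o\|_\infty\le\lambda. \tag{2.3}$$

*In particular,* $\Pr\{\widehat{\mathbf b}^o\in\mathcal B_n(\lambda)\}\to1$, *where* $\mathcal B_n(\lambda)$ *is the set of local minimizers of* $Q$.

Read literally, the statement printed in ZZLC is false, because it leaves out three things on which its proof depends. Theorem 1 supplies them without losing any case covered by that proof.

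1. *A lower bound on $\lambda$.* None is printed. In Appendix B of ZZLC, however, the bound on $J_{n11}$ needs $\log p=O(n^{1-2\theta}\lambda^2)$, and the bound on $J_{n31}$ needs $q=O(n^{1-2\theta}\lambda^2)$. Here $\theta>0$ is their truncation exponent. These requirements imply (2.2). So do the conditions $q=o(n^{1/2}\lambda)$ and $\log p=o(n\lambda^2)$ of Wang, Wu, and Li (2012).

2. *The linearity condition (C0).* ZZLC assume it in their Lemma 1 and do not repeat it in their theorem. We use it only to get $\mathbf b^o=\mathbf b^*$, which may be assumed in its place. This equality says that the scores have mean zero, which is what their use of Hoeffding's inequality presumes.

3. *The intercept in (C2).* The printed condition omits $X_0$, but their Appendix A uses the eigenvalue bound with $X_0$ included. The two versions are equivalent for centered covariates.

ZZLC also assume that the data are in general position, and that $\log p=o(n^{\min\{c_2-2\theta,\theta\}})$ with $0<\theta<(c_2-c_1)/2$. We need neither assumption. Their growth condition forces $\log p=o(n^{c_2/3})$, whereas Theorem 1 has admissible values of $\lambda$ whenever $\log p=o(n^{c_2})$.

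## 3. Examples

These examples play no part in the proof. Each has $\tau=1/2$, $q=1$, and an error $\epsilon$ independent of $\mathbf x$. Each satisfies the printed hypotheses of ZZLC with $c_1=0$, $c_2=1$ and $\theta=1/3$, and violates exactly one of the three items above.

**Example 1 (Small $\lambda$).** Let $p=n$ and $Y=X_1+\epsilon$, with $X_1,\ldots,X_p,\epsilon$ independent standard normal. Take $\lambda\le\frac12(\log n/n)^{1/2}$. The oracle residuals $r_i$ are independent of the inactive covariates, and at most two of them vanish. For $j\ge2$, the one-sided derivative of $Q$ at $\widehat{\mathbf b}^o$ in the direction $\mathbf e_j$ is

$$\lambda-\frac1{2n}\sum_{i}\operatorname{sgn}(r_i)X_{ij}+\frac1{2n}\sum_{i:\,r_i=0}|X_{ij}|.$$

Given the residuals, the middle terms are independent centered normal variables with variance $\{1+o(1)\}/(4n)$. Their minimum over $j$ is $-\{1+o_p(1)\}\{\log n/(2n)\}^{1/2}$. The last term is $O_p\{(\log n)^{1/2}/n\}$ uniformly in $j$. Hence, with probability tending to one, some derivative is negative and $\widehat{\mathbf b}^o\notin\mathcal B_n(\lambda)$.

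**Example 2 (No linearity).** Let $p=2$, $X_2=X_1^2+\xi$, $Y=X_1+X_1^2+\epsilon$ and $\lambda=n^{-1/4}$. Here $X_1$ and $\xi$ are independent and uniform on $[-1,1]$, and $\epsilon$ is standard normal. By symmetry $\mathbf b^o=(u,1,0)^{\mathrm T}$, where $E\Phi(u-X_1^2)=1/2$. At this point

$$\partial\mathcal L/\partial b_2=\operatorname{cov}\{X_1^2,\Phi(u-X_1^2)\}<0,$$

so $\mathcal L(\mathbf b^*)<\mathcal L(\mathbf b^o)$. Suppose $\widehat{\mathbf b}^o\in\mathcal B_n(\lambda)$. Since $p_\lambda$ is $\lambda$-Lipschitz, $\widehat{\mathbf b}^o$ is then a local, hence global, minimizer of the convex function $\mathcal L_n(\mathbf b)+\lambda\|\mathbf b-\widehat{\mathbf b}^o\|_1$. But the value of this function at $\mathbf b^*$, minus its value at $\widehat{\mathbf b}^o$, converges in probability to $\mathcal L(\mathbf b^*)-\mathcal L(\mathbf b^o)<0$, by consistency in fixed dimension. Thus $\Pr\{\widehat{\mathbf b}^o\in\mathcal B_n(\lambda)\}\to0$.

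**Example 3 (A nearly constant covariate).** Let $n$ be even, $p=1$, $Y=X_1+\epsilon$ and $\lambda=n^{-1/4}$. Let $X_1=2$ with probability $1/n$, and $X_1=1$ otherwise. Let $\epsilon$ be an equal mixture of the uniform laws on $[-1,1]$ and on $\{s:1\le|s|\le1+1/n\}$.

With probability tending to $1/(4e)$, exactly one observation has $X_1=2$ and its error is below $-1$. The oracle line then passes through this observation and through the median of the others, so its slope is nonzero and $O_p(n^{-1/2})$. Shrink the slope by a small $s$, keeping the fit at $X_1=1$ fixed. The loss rises by $s/(2n)$, while the penalty falls by at least $(1-1/a)\lambda s$ once the slope is smaller than $\lambda$ in absolute value. So $\Pr\{\widehat{\mathbf b}^o\in\mathcal B_n(\lambda)\}$ does not tend to one.

## 4. Discussions

Lemma 3 and one maximum over $2p$ points do the work of Lemmas B.1–B.3 of ZZLC. They also replace the two steps for which that paper refers to Wang, Wu, and Li (2012), namely the uniform bound on $J_{n2}$ and the final verification of local optimality. The same exponential moment calculation yields Lemma 2, so no separate theory of M-estimation is needed.

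The proof also avoids Lemma A.1 of ZZLC, which asserts that $\mathbf z^{\mathrm T}\mathbf b^o$ is the conditional $\tau$th quantile of $Y$. That assertion fails when the quantile function is nonlinear in the index. We use only the fact that $\mathbf b^o$ minimizes the unconditional risk.

Like the original, Theorem 1 does not say which local minimizer an algorithm finds. Example 1 shows that the order $(\log p/n)^{1/2}$ in the lower bound on $\lambda$ cannot be reduced. We make no such claim for the order $(q/n)^{1/2}$. The screening results of ZZLC are independent of their oracle theorem and are not treated here.

## Appendix: Proofs

Throughout, $n$ is sufficiently large, and $C$ is a constant that may change from line to line. Put $d=q+1$ and

$$\ell_n(\boldsymbol\delta)=\mathcal L_n(\mathbf b^o+\boldsymbol\delta)-\mathcal L_n(\mathbf b^o),\qquad B=\{\boldsymbol\delta\in V:\|\boldsymbol\delta\|\le n^{-1/4}\}.$$

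The function $\ell_n$ is convex, and $\ell_n(\mathbf 0)=0$. For finitely many integrable random variables $W_k$, Jensen's inequality gives

$$E\max_kW_k\le\log\sum_kE\,e^{W_k}. \tag{A.1}$$

### Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $T=\mathbf x^{\mathrm T}\boldsymbol\beta_0$ and fix $\mathbf b$. By (1.1), $Y$ and $\mathbf x$ are independent given $T$, so $E(\mathbf z^{\mathrm T}\mathbf b\mid Y,T)=E(\mathbf z^{\mathrm T}\mathbf b\mid T)$. By (C0) this is affine in $T$, and so it equals $\mathbf z^{\mathrm T}\widetilde{\mathbf b}$ for some $\widetilde{\mathbf b}\in V$. Jensen's inequality given $(Y,T)$ yields $\mathcal L(\mathbf b)\ge\mathcal L(\widetilde{\mathbf b})\ge\mathcal L(\mathbf b^o)$. ∎

**Lemma A.1.** *Under* (1.1) *and* (C0)–(C4), *there are constants* $\alpha,c,C>0$ *such that*

(i) $E\exp\{n\ell_n(\boldsymbol\delta)\}\le\exp(Cn\|\boldsymbol\delta\|^2)$ *if* $\boldsymbol\delta\in B$, *or if* $\boldsymbol\delta=\pm t\mathbf e_j$ *with* $0\le t\le t_0/2$;

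(ii) $E\exp\{-\alpha n\ell_n(\boldsymbol\delta)\}\le\exp(-2\alpha cn\|\boldsymbol\delta\|^2)$ *if* $\boldsymbol\delta\in B$.

**Proof of Lemma A.1.** Put $\varepsilon=Y-\mathbf z^{\mathrm T}\mathbf b^o$ and $w=\mathbf z^{\mathrm T}\boldsymbol\delta$. Then $n\ell_n(\boldsymbol\delta)$ is a sum of $n$ independent copies of

$$g=\rho_\tau(\varepsilon-w)-\rho_\tau(\varepsilon)=\int_0^w\{I(\varepsilon\le s)-\tau\}\,ds,\qquad |g|\le|w|.$$

Let $G(s)=\Pr(\varepsilon\le s\mid\mathbf x)$. Splitting the integral as in Knight (1998),

$$Eg=\boldsymbol\delta^{\mathrm T}E[\mathbf z\{G(0)-\tau\}]+E\int_0^w\{G(s)-G(0)\}\,ds.$$

By Lemma 1 and (C3), $G$ has a density between $f_1$ and $f_2$ on $[-\eta,\eta]$. Since $0\le G\le1$, we have $|G(s)-G(0)|\le K|s|$ for all $s$, with $K=\max(f_2,1/\eta)$. For fixed $n$, the second term is therefore $O(\|\boldsymbol\delta\|^2)$. By Lemma 1, $Eg\ge0$ for every $\boldsymbol\delta$, so the linear term vanishes. As $G$ is nondecreasing, it follows that

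$$\tfrac12f_1E\{w^2I(|w|\le\eta)\}\le Eg\le KEw^2. \tag{A.2}$$

We claim that, for a constant $C_3$ and all $\boldsymbol\delta$ in (i),

$$E(w^2e^{|w|})\le C_3\|\boldsymbol\delta\|^2. \tag{A.3}$$

For $\boldsymbol\delta=\pm t\mathbf e_j$, the left side is at most $t^2E(X_j^2e^{t_0|X_j|/2})$, and (C1) applies. For $\boldsymbol\delta\in B$, let $M=\max_{0\le j\le q}|X_j|$ and $h=d^{1/2}n^{-1/4}$. Then $|w|\le d^{1/2}\|\boldsymbol\delta\|M\le hM$, and $Ee^{t_0M}\le Cd$ by (C1). By (C4), $h=O(n^{-(1-2c_1)/4})$, so $M^2e^{hM}\le Ce^{t_0M/2}$. Hence, uniformly on $B$,

$$\begin{aligned}E\{w^2e^{|w|}I(|w|>\eta)\}&\le Cd\|\boldsymbol\delta\|^2E\{e^{t_0M/2}I(M>\eta/h)\}\\&\le Cd^2e^{-t_0\eta/(2h)}\|\boldsymbol\delta\|^2=o(1)\|\boldsymbol\delta\|^2.\end{aligned}\tag{A.4}$$

By (C2), the event $|w|\le\eta$ contributes at most $e^\eta C_2\|\boldsymbol\delta\|^2$. This proves (A.3). Moreover, (A.2), (A.4) and (C2) give $Eg\ge3c\|\boldsymbol\delta\|^2$ on $B$, with $c=f_1C_1/12$.

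Now use $e^y\le1+y+y^2e^{|y|}$ and take $\alpha=\min(1,c/C_3)$. In cases (i) and (ii), respectively,

$$Ee^{g}\le1+(K+1)C_3\|\boldsymbol\delta\|^2,\qquad Ee^{-\alpha g}\le1-(3\alpha c-\alpha^2C_3)\|\boldsymbol\delta\|^2\le1-2\alpha c\|\boldsymbol\delta\|^2.$$

Apply $1+y\le e^y$ and take $n$th powers. ∎

**Proof of Lemma 2.** Consider the grid $\mathcal G=B\cap n^{-1/2}\mathbb Z^{p+1}$ and the cube $\mathcal K=\{\mathbf u\in V:\|\mathbf u\|_\infty\le n^{-1/2}\}$. By (C4), $\mathcal K\subset B$. Define the nonnegative variables

$$U_1=\max_{\mathbf v\in\mathcal G}\{c\|\mathbf v\|^2-\ell_n(\mathbf v)\},\qquad U_2=\max_{\mathbf u\in\mathcal K}\ell_n(\mathbf u).$$

By convexity, $U_2$ is attained at one of the $2^d$ vertices of $\mathcal K$, each of squared norm $d/n$. Thus (A.1) and Lemma A.1 give

$$\alpha nEU_1\le\log\sum_{\mathbf v\in\mathcal G}e^{-\alpha cn\|\mathbf v\|^2}\le d\log\sum_{k\in\mathbb Z}e^{-\alpha ck^2},\qquad nEU_2\le\log(2^de^{Cd}).$$

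So $U_1$ and $U_2$ are $O_p(d/n)$.

Given $\boldsymbol\delta\in B$, round each coordinate of $\boldsymbol\delta/2$ to a nearest multiple of $n^{-1/2}$, and call the result $\mathbf v$. Then $\mathbf u=2\mathbf v-\boldsymbol\delta$ lies in $\mathcal K$. The midpoint $\mathbf v=(\boldsymbol\delta+\mathbf u)/2$ lies in $B$, and hence in $\mathcal G$. Also $\|\boldsymbol\delta\|^2\le8\|\mathbf v\|^2+2d/n$. By convexity,

$$\ell_n(\boldsymbol\delta)\ge2\ell_n(\mathbf v)-\ell_n(\mathbf u)\ge2c\|\mathbf v\|^2-2U_1-U_2\ge\frac c4\|\boldsymbol\delta\|^2-R_n, \tag{A.5}$$

where $R_n=2U_1+U_2+cd/(2n)=O_p(q/n)$ does not depend on $\boldsymbol\delta$.

By (C4), $R_n<cn^{-1/2}/4$ with probability tending to one. On this event, (A.5) shows that $\ell_n>0$ on the boundary of $B$ in $V$. Since $\ell_n$ is convex and $\ell_n(\mathbf 0)=0$, it is then positive on $V\setminus B$. Every $\widehat{\boldsymbol\delta}=\widehat{\mathbf b}^o-\mathbf b^o$ therefore lies in $B$, and

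$$\frac c4\|\widehat{\boldsymbol\delta}\|^2-R_n\le\ell_n(\widehat{\boldsymbol\delta})\le0.$$

Thus $\|\widehat{\boldsymbol\delta}\|^2\le4R_n/c$ and $0\le-\ell_n(\widehat{\boldsymbol\delta})\le R_n$. ∎

### Appendix B. Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Let $s=\sum_{j>q}|\delta_j|$. In the convex combination

$$\frac{t}{t+s}\,\boldsymbol\delta+\sum_{j>q}\frac{|\delta_j|}{t+s}\,\{-t\operatorname{sgn}(\delta_j)\mathbf e_j\},$$

every coordinate $j>q$ cancels. The combination lies in $V$, where $\phi\ge0$. Convexity gives $0\le t\phi(\boldsymbol\delta)+s\gamma t$, which is the claim. ∎

**Proof of Theorem 1.** Let $t=\{(q+\log p)/n\}^{1/2}$. By (2.2), $t=o(\lambda)$, and so $t\to0$. Put

$$U_3=\max_{1\le j\le p}\max\{\ell_n(t\mathbf e_j),\ell_n(-t\mathbf e_j)\},$$

which is nonnegative by convexity. By (A.1) and Lemma A.1(i), $nEU_3\le\log(2p)+Cnt^2$. Hence $U_3=O_p(t^2)$.

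The convex function $\phi(\boldsymbol\delta)=\mathcal L_n(\mathbf b^o+\boldsymbol\delta)-\min_V\mathcal L_n$ is nonnegative on $V$, and $\phi(\pm t\mathbf e_j)\le U_3+\phi(\mathbf 0)$. By Lemma 2, $\phi(\mathbf 0)=O_p(t^2)$. So Lemma 3 applies with $\gamma=\{U_3+\phi(\mathbf 0)\}/t=O_p(t)=o_p(\lambda)$. With probability tending to one, therefore,

$$\mathcal L_n(\mathbf b)-\mathcal L_n(\widehat{\mathbf b}^o)\ge-\frac\lambda4\sum_{j>q}|b_j|\qquad\text{for all }\mathbf b\in\mathbb R^{p+1}. \tag{B.1}$$

Next, Lemma 2 gives $\|\widehat{\mathbf b}^o-\mathbf b^o\|=o_p(\lambda)$, while (C5) gives $\min_{1\le j\le q}|b_j^o|/\lambda\to\infty$. With probability tending to one, every oracle estimator thus satisfies

$$\min_{1\le j\le q}|\widehat b_j^{\,o}|\ge(a+1)\lambda. \tag{B.2}$$

Suppose that (B.1) and (B.2) hold, and let $\|\mathbf b-\widehat{\mathbf b}^o\|_\infty\le\lambda$. For $1\le j\le q$, both $|b_j|$ and $|\widehat b_j^{\,o}|$ are at least $a\lambda$. For $j>q$, we have $\widehat b_j^{\,o}=0$ and $|b_j|\le\lambda$. By (2.1),

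$$\sum_{j=1}^p\{p_\lambda(|b_j|)-p_\lambda(|\widehat b_j^{\,o}|)\}\ge\frac\lambda2\sum_{j>q}|b_j|.$$

Adding this to (B.1) gives (2.3). ∎
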